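# Near-Optimal Leaf Ordering in Linear Time for Bounded-Degree Trees and Metric Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Optimal leaf ordering chooses, among the orderings allowed by a clustering tree, one whose neighboring leaves are most alike. The standard algorithm takes cubic time in the number $n$ of leaves. Bar-Joseph et al. asked how close one can get to $n^2$, the size of the similarity matrix.

**Results:** If an arbitrarily small relative error is allowed, the time can be made linear. Given a binary tree and any metric on its leaves, our deterministic algorithm finds an ordering within a factor $1+\varepsilon$ of the shortest in $O(n/\varepsilon^2)$ time. It reads $O(n/\varepsilon)$ distances, and we prove that this is optimal for $1/n\le\varepsilon\le 1/256$. The time remains linear in $n$ for $k$-ary trees with fixed $k$.

For fixed $k$ and $\varepsilon$, the same guarantee holds for the dissimilarity "one minus correlation" on profiles without missing values, using $\tilde O(n)$ correlations and $\tilde O(n^{1.343})$ further time. We also prove upper and lower bounds for every fixed power of a metric.

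**Availability:** The algorithm is given in Figure 1. It has not been implemented.

## 1 Introduction

A clustering tree does not determine the order in which its leaves are displayed, because the children of every node can be permuted. Optimal leaf ordering uses this freedom to minimize the total dissimilarity of adjacent leaves. Bar-Joseph, Demaine, Gifford, Srebro, Hamel and Jaakkola [5] solved the problem in $O(n^3)$ time for binary trees and in $O(4^kn^3)$ time for $k$-ary trees. Since the tree itself can be built in quadratic time, they asked whether the gap between $n^3$ and the lower bound $n^2$ can be narrowed.

In this paper we show that the lower bound $n^2$ depends on asking for the exact optimum. When the dissimilarity is a metric and the degree is bounded, an ordering within any fixed factor $1+\varepsilon$ of optimal can be found in $O(n)$ time. The tree may have any shape and need not reflect the distances. The metric may have any dimension. The distance matrix is never formed.

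The method extends to the $p$th power of a metric. The case $p=2$ includes the correlation objective of [5], when no values are missing. Table 1 lists the bounds.

| Dissimilarity | Distances read | Time | Time with fast matrix multiplication |
|---|---|---|---|
| Metric | $O(n)$ | $O(n)$ | not needed |
| Squared metric, including $1-\text{correlation}$ | $\tilde O(n)$ | $\tilde O(n^{3/2})$ | $\tilde O(n^{1.343})$, or $\tilde O(n^{1.186})$ for trees of polylogarithmic height |

*Table 1: Finding a $(1+\varepsilon)$-approximate ordering, for fixed $k$ and $\varepsilon$. Reading a distance counts as one operation.*

The algorithm rests on two observations. First, the tree can be cut recursively into pieces that every ordering visits in at most two runs. A piece with many well separated leaves is therefore expensive in every ordering. So a few representative leaves describe the piece with an error that is small compared with its own cost.

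Second, two runs have four ends, but no table with four indices is needed. Each piece transforms a table with two indices, and the computation can be arranged so that it does this only once.

Section 2 constructs the pieces and their representatives, and Section 3 gives the ordering algorithm. Section 4 proves lower bounds on the number of distances read and reduces triangle detection to approximate ordering. Section 5 lists what remains open.

### 1.1 Related work

Heuristics for leaf ordering go back to Gruvaeus and Wainer [11]. Bar-Joseph, Gifford and Jaakkola [6] gave an exact $O(n^4)$ algorithm, which was improved in [5]. Burkard, Deineko and Woeginger [8] had obtained $O(2^kn^3)$ time for the traveling salesman problem restricted to a PQ-tree. We use their dynamic program over subsets of children.

Faster exact algorithms are known for special trees. Brandes [7] orders binary trees of height $\log n+O(1)$ in $O(n^2\log n)$ time. Deineko and Tiskin [9] obtain quadratic time for the instances that arise from shortcutting a doubled spanning tree of bounded degree.

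The min-plus product, which is the main operation in [5], has recently been shown to take truly subcubic time [2]. Such advances cannot take exact ordering below $n^2$, even for metrics (Theorem 4.1). To our knowledge, no subquadratic approximation scheme for leaf ordering in general metrics was known.

Several of our tools are borrowed. Routing a tour through a few representatives is the portal idea of Arora [4], who obtains portals from Euclidean geometry. We choose ours by the farthest-first rule of Gonzalez [10] and merge them level by level, as is done for coresets [1]. The pieces come from heavy paths [13] and resemble the clusters of a top tree [3]. The Appendix uses rounding in the manner of Zwick [16] and the bucketing idea of Matoušek [12].

## 2 Decomposing the tree

In this section we state the problem, divide the tree into pieces, and choose representatives for each piece.

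### 2.1 Problem statement

We are given a rooted tree $T$ with $n\ge2$ leaves, in which each internal node has between $2$ and $k$ children. We can evaluate a metric $d$ on the leaves. Distinct leaves may be at distance zero.

An ordering of the leaves is **consistent** if the leaves below each node are consecutive. A pair of adjacent leaves is a **link**. For a fixed $p\ge1$, the cost of an ordering $\pi$ is

$$\mathrm{cost}(\pi)=\sum_{\text{links }xy\text{ of }\pi}d(x,y)^p .$$

Let $\pi^*$ be a consistent ordering of minimum cost $\mathrm{OPT}$. For $0<\varepsilon\le1$, we seek a consistent ordering of cost at most $(1+\varepsilon)\mathrm{OPT}$.

Evaluating a distance takes unit time, as does arithmetic on real numbers, including powers. Constants may depend on $p$. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

### 2.2 A balanced hierarchy of pieces

At each internal node, call one child with the most leaves *heavy* and the others *light*. Following heavy children partitions the nodes into paths. Let $v_0,\dots,v_m$ be such a path, where $v_0$ is its *bottom leaf*.

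The **block** $B_j$ consists of the leaves below $v_j$ that are not below $v_{j-1}$. A **band** is a union of one or more consecutive blocks. We regard blocks with smaller index as inner.

We define a hierarchy of **pieces**, starting with the whole tree. The children of a piece in this hierarchy are its **parts**.

- A **subtree piece** consists of the leaves below the top node $v_m$ of a heavy path. If $m=0$ it has no parts. Otherwise its parts are the single leaf $v_0$, which has no parts, and the band $B_1\cup\dots\cup B_m$.
- In a band with several blocks, choose a block such that the blocks on either side of it hold at most half of the band's leaves. The parts are the inner side, the chosen block, and the outer side. Empty sides are omitted.
- The parts of a single block $B_j$ are the subtree pieces of the light children of $v_j$.

A piece and its part are treated as different pieces even if they have the same leaves. A piece $I$ has **rank** $i$ if $2^i\le|I|<2^{i+1}$.

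In a consistent ordering, the maximal runs of leaves of $I$ are its **strands**. A subtree piece has one strand. A band is the difference of two nested subtrees, so it has at most one strand on each side of its bottom leaf. Every strand has two ends, even if it consists of one leaf.

**Lemma 2.1** *Each leaf lies in at most five pieces of each rank. There are at most $5n/2^i$ pieces of rank $i$, and the hierarchy can be built in $O(n)$ time.*

**Proof:** We show that descending five levels reduces the size by a factor of at least two. This is clear if the descent enters one side of a band, or a bottom leaf. Otherwise it meets a subtree piece at least every third level, so it meets two of them. The second belongs to a light child of a node in the first, and so is at most half as large. This proves the first claim, and the second follows by counting leaves.

Given prefix sums of the block sizes, a band of rank $i$ is split by binary search in $O(i+1)$ time. The total is $\sum_iO((i+1)n/2^i)=O(n)$. ■

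### 2.3 Choosing ports

Set $i_0=\lceil p\log_2(1/\varepsilon)\rceil$ and

$$w_i=\frac{\varepsilon}{(1+|i-i_0|)^2},\qquad
b_i=\begin{cases}2^{i+1}&i\le i_0,\\[2pt] 1+\left\lceil 2^{(i+1)(1-1/p)}/w_i\right\rceil&i>i_0.\end{cases}$$

Then $\sum_iw_i<3\varepsilon$, and the sequence $b_i$ is nondecreasing.

We choose a set $P(I)\subseteq I$ of **ports** for each piece, from the bottom up. A piece without parts has its leaf as its only port. For any other piece $I$, of rank $i$, let $Y$ be the set of ports of its parts.

If $|Y|\le b_i$, take $P(I)=Y$. Otherwise start with any point of $Y$, and repeatedly add the point farthest from those already chosen until there are $b_i$ points. Let $\rho_I$ be the largest distance from a point of $Y$ to $P(I)$.

Write $C(I)$ for the cost of the links of $\pi^*$ that have both leaves in $I$.

**Lemma 2.2** *If $I$ has rank $i$, then $\rho_I^p\le w_i^p\,C(I)$.*

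**Proof:** Assume $\rho_I>0$, which implies $i>i_0$. The ports and the point of $Y$ farthest from them are $b_i+1$ leaves with pairwise distances at least $\rho_I$. They lie on at most two strands of $\pi^*$. By the triangle inequality, the lengths of the links in these strands sum to at least $(b_i-1)\rho_I$.

There are fewer than $2^{i+1}$ such links, so Hölder's inequality gives

$$((b_i-1)\rho_I)^p\le2^{(i+1)(p-1)}C(I).$$

The claim follows from the definition of $b_i$. ■

**Lemma 2.3** *Fix $\tau\in[2,3]$ and let $a=1-1/p$. The sum of $b_{\mathrm{rank}(I)}^\tau$ over all pieces is $O(n/\varepsilon^{p(\tau-1)})$ if $\tau a<1$, and $\tilde O(n^{\tau a}/\varepsilon^\tau)$ otherwise.*

**Proof:** By Lemma 2.1, rank $i$ contributes at most $5n2^{-i}b_i^\tau$. The ranks up to $i_0$ form a geometric series with sum $O(n2^{i_0(\tau-1)})=O(n/\varepsilon^{p(\tau-1)})$. A rank $i>i_0$ contributes

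$$O\!\left(n\,2^{i(\tau a-1)}(1+i-i_0)^{2\tau}/\varepsilon^\tau\right).$$

If $\tau a<1$, these terms sum to $O(n2^{i_0(\tau a-1)}/\varepsilon^\tau)=O(n/\varepsilon^{p(\tau-1)})$. If $\tau a\ge1$, use instead the bound $b_i=O(2^{ia}\log^2n/\varepsilon)$, which holds for every $i\le\log_2n$. ■

## 3 Near-optimal leaf ordering

We first replace the cost by a price that involves only ports. We then minimize the price exactly.

### 3.1 Routing through ports

A **routed ordering** is a consistent ordering together with a choice of a port in $P(I)$ for each end of each strand of each piece $I$. It makes two kinds of moves.

- **Steps.** If $I$ has parts, each strand end of $I$ is also a strand end of one of them. The move between the two ports chosen for this end is a step belonging to $I$. If its length is $t$ and $I$ has rank $i$, its price is $t^p/w_i^{p-1}$.
- **Jumps.** For a link $xy$, let $I$ be the lowest piece containing both leaves. The link joins strand ends of two different parts of $I$. The move between their ports is a jump belonging to $I$. If its length is $t$, its price is $t^p$.

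The **price** of the routed ordering is the total price of its moves.

Each link $xy$ has a **route**, which starts at $x$, takes steps up the hierarchy, makes one jump, and takes steps down to $y$. Different routes use different steps. By Lemma 2.1, a route has at most ten steps belonging to pieces of any one rank.

**Lemma 3.1** *Let $\gamma=(1+30\varepsilon)^{p-1}$.*

*(a) The cost of a routed ordering is at most $\gamma$ times its price.*

*(b) Some routing of $\pi^*$ has price at most $\gamma(1+120\varepsilon)\mathrm{OPT}$.*

**Proof:** For lengths $t_j\ge0$ and weights $u_j>0$, convexity gives

$$\Big(\sum_jt_j\Big)^p\le\Big(\sum_ju_j\Big)^{p-1}\sum_j\frac{t_j^p}{u_j^{p-1}}.\tag{1}$$

On a route, give the jump weight $1$, and give each step weight $w_i$, where $i$ is the rank of its piece. These weights sum to at most $1+30\varepsilon$. By the triangle inequality and (1), $d(x,y)^p$ is at most $\gamma$ times the price of the route of $xy$. Summing over the links proves (a).

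For (b), choose ports from the bottom up. At each strand end of $I$, take the port of $I$ nearest to the port already chosen for that end in a part. At most four steps belong to $I$, and each has length at most $\rho_I$. By Lemma 2.2, each has price at most $w_iC(I)$.

By Lemma 2.1, the values $C(I)$ over the pieces of one rank sum to at most $5\,\mathrm{OPT}$. The total price of the steps is therefore at most

$$4\cdot5\cdot\sum_iw_i\cdot\mathrm{OPT}\le60\varepsilon\,\mathrm{OPT}.$$

The jump of a link $xy$ is no longer than $d(x,y)$ plus the steps on its route. Apply (1) again, now giving weight $1$ to $d(x,y)$. Summing over the links, the total price of the jumps is at most $\gamma(1+60\varepsilon)\mathrm{OPT}$. Adding the steps proves (b). ■

Hence a routed ordering of minimum price has cost at most

$$(1+30\varepsilon)^{2p-2}(1+120\varepsilon)\,\mathrm{OPT}=(1+O(\varepsilon))\,\mathrm{OPT}.\tag{2}$$

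### 3.2 An $O(n/\varepsilon^2)$ algorithm for metric distances

An **arrangement** of a piece is the restriction of a routed ordering to that piece and the pieces below it. Its price counts the moves belonging to those pieces. We read the strands of a band outward from its bottom leaf.

The algorithm computes two objects.

- For every piece $I$, the entry $W_I[x,y]$ is the least price of an arrangement with one strand, running from port $x$ to port $y$. For a band this does not depend on which side the strand is on, by reflection.
- For a band $I$ and a matrix $A$ on $P(I)\times P(I)$, the procedure $\mathrm{Two}(I,A)$ returns another such matrix. Its $(x',y')$ entry is the minimum, over all $x,y$, of $A[x,y]$ plus the price of an arrangement with two strands. The left strand runs from $x$ to $x'$ and the right strand from $y$ to $y'$.

Write $(A\otimes B)[x,y]=\min_z(A[x,z]+B[z,y])$, and let $\oplus$ denote the entrywise minimum.

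While working on a piece $I$, we index matrices by the disjoint union of $P(I)$ and the port sets of its parts. Entries not otherwise defined are $\infty$. The symmetric matrix $D$ holds the price of a step between $P(I)$ and a part, and the price of a jump between two different parts. It is $\infty$ within each of these port sets.

For a part $J$, let $E_J=D\otimes W_J$. This is the price of moving to $J$ and traversing it in one strand. For $J$ equal to $I$ or to one of its parts, let $[A]_J$ be the restriction of $D\otimes A\otimes D$ to $P(J)\times P(J)$. This moves both ends to ports of $J$.

```
Order(T) {
    build the pieces and their ports
    for all pieces I, from the bottom up: W_I = One(I)
    trace back a smallest entry of W_T
}
One(I) {
    if I has no parts: return the 1 by 1 matrix (0)
    if I is a subtree piece with bottom leaf z and band J:
        A = 0 at (z,z) in the part {z}, and ∞ elsewhere
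        return [Extend(A,J)]_I
    if I is a single block:
        V_∅ = 0 on the diagonal, and ∞ elsewhere
        for all nonempty sets S of parts, by increasing size:
            V_S = ⊕ over J in S of V_(S-J) ⊗ E_J
        return V_(all parts) ⊗ D, restricted to P(I)
    // I has parts J1,...,Jr, from inner to outer
    return E_J1 ⊗ ... ⊗ E_Jr ⊗ D, restricted to P(I)
}
Two(I,A) {
    if I is a single block:
        A_∅ = A
        for all nonempty sets S of parts, by increasing size:
            A_S = ⊕ over J in S of Append(A_(S-J),J)
        return [A_(all parts)]_I
    for all parts J, from inner to outer: A = Extend(A,J)
    return [A]_I
}
Append(A,J) { return (transpose(E_J) ⊗ A) ⊕ (A ⊗ E_J) }
Extend(A,J) { return Append(A,J) ⊕ Two(J,[A]_J) }
```

*Figure 1: Minimizing the price. Append and Extend use the matrices of the piece that calls them.*

**Lemma 3.2** *Figure 1 finds a routed ordering of minimum price. For a piece of rank $i$, it performs $O(k2^k)$ products of matrices of dimension at most $(k+2)b_i$.*

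**Proof:** The consistent orderings of a subtree piece are generated as follows. Start with the bottom leaf and take the blocks from inner to outer. Within a block, take the light subtrees in any order. Append each one, in any of its consistent orderings, to the left or the right end.

These choices do not constrain one another or the choice of ports. So an arrangement of $I$ consists of arrangements of its parts, joined in this way, together with ports for $I$. Its price is the sum of their prices and one entry of $D$ for each move belonging to $I$.

We prove that One and Two are correct by induction on the hierarchy. During Two, the $(x,y)$ entry of the current matrix is the least value of an input entry plus the price paid so far. The minimum is over all placements of the parts already handled that leave the left end at $x$ and the right end at $y$. An end lies in $P(I)$ exactly when its strand is still empty.

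A part that is a band goes entirely to the left, goes entirely to the right, or contributes to both sides. These are the three terms of Extend, the last being correct by induction. In a block, the recurrence chooses the last subtree appended and its side. Both updates preserve the invariant.

The final operation $[\,\cdot\,]_I$ adds the two outgoing steps. It excludes empty strands, because $D$ is infinite within $P(I)$. This proves that Two is correct.

For a subtree piece, One follows the same invariant with both ends starting at the bottom leaf. For a band, One concatenates the parts in every permitted order. Thus every $W_I$ is correct, and storing the minimizing choices lets us recover an optimal routed ordering.

Finally, Two is called exactly once for each band. If its parent is a subtree piece, the call comes from One. Otherwise it comes from the single call of Two for the parent. Every piece has at most $\max(3,k-1)$ parts, so the stated bounds follow. ■

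**Theorem 3.3** *Let $p=1$. For every tree with at most $k$ children per node and every metric, a consistent ordering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $O(2^kk^4n/\varepsilon^2)$ time, with $O(k^2n/\varepsilon)$ distance evaluations.*

**Proof:** Run Figure 1 with $\varepsilon$ divided by a suitable constant. The guarantee follows from (2).

A piece of rank $i$ needs $O(k^2b_i^2)$ distances to choose its ports and form $D$. By Lemma 3.2 it takes $O(2^kk^4b_i^3)$ time. Apply Lemma 2.3 with $\tau=2$ and $\tau=3$. ■

### 3.3 Ordering by correlation

Let $\omega\in[2,3]$ be any constant such that two $z\times z$ Boolean matrices can be multiplied deterministically in $O(z^\omega)$ time. One may take $\omega=2.372$ [15].

**Theorem 3.4** *Fix $p\ge1$, $k$ and $\varepsilon$. For every metric, a consistent ordering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically with $\tilde O(n+n^{2-2/p})$ distance evaluations, within each of the following time bounds.*

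*(a) $O(n)$ if $p<3/2$, and $\tilde O(n^{3-3/p})$ otherwise, without fast matrix multiplication.*

*(b) $\tilde O(n+n^{(3+\omega)(1-1/p)/2})$.*

*(c) $\tilde O(n+n^{\omega(1-1/p)})$, if $T$ has polylogarithmic height.*

**Proof:** For the number of evaluations and for (a), repeat the proof of Theorem 3.3 with general $p$. Parts (b) and (c) change only how the products are computed, and are proved in the Appendix. ■

**Corollary 3.5** *Fix $k$ and $\varepsilon$. Suppose each leaf is a nonconstant profile of $m$ measurements, with none missing. Let $S^*$ be the largest sum of correlations of adjacent leaves in a consistent ordering. A consistent ordering with sum at least*

$$S^*-\varepsilon\,(n-1-S^*)$$

*can be found in $\tilde O(nm+n^{1.343})$ time, or in $\tilde O(nm+n^{3/2})$ time without fast matrix multiplication.*

**Proof:** Center each profile and scale it to unit norm. Then $1-\mathrm{corr}(x,y)=d(x,y)^2$ for the metric $d(x,y)=\|x-y\|/\sqrt2$, so $\mathrm{OPT}=n-1-S^*$. Each distance takes $O(m)$ time. Apply Theorem 3.4 with $p=2$. ■

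The error is a fraction of the amount by which the optimum falls short of perfect correlation. The guarantee therefore stays meaningful when neighboring profiles are almost identical.

## 4 Lower bounds

All bounds in this section hold for binary trees. Randomized algorithms are required to succeed with probability at least $2/3$.

### 4.1 The number of distances

**Theorem 4.1** *Let $p\ge1$ and $1/n\le\varepsilon\le1/256$. Any algorithm that finds a $(1+\varepsilon)$-approximate ordering in every metric needs $\Omega(n/\varepsilon)$ distance evaluations in the worst case.*

**Proof:** Let $b=16\lfloor1/(256\varepsilon)\rfloor$ and $t=\lfloor n/b\rfloor\ge n/(2b)$. Take a tree containing $t$ disjoint subtrees, each with two children of $b/2$ leaves. In each subtree, hide one of the $M=b^2/4$ pairs that join the two children, uniformly and independently. Hidden pairs have distance $1$ and all other pairs have distance $2$. This is a metric.

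All hidden pairs can be made links simultaneously, and missing one costs $2^p-1$. Moreover,

$$\varepsilon\,\mathrm{OPT}<\frac{2^pn}{16b}\le\frac{(2^p-1)t}{4}.$$

So a successful ordering contains more than $3t/4$ hidden pairs. It has just one link between the two children of each subtree. Count these $t$ links as additional evaluations.

Call a subtree *lucky* if its hidden pair is among the first $M/8$ distinct candidates evaluated there. Once the algorithm's random choices and the other hidden pairs are fixed, the candidates are tried in a fixed order until the hidden one is found. Hence a subtree is lucky with probability at most $1/8$. By Markov's inequality, fewer than $t/2$ subtrees are lucky with probability at least $3/4$.

With probability at least $5/12$, this happens and the algorithm succeeds. Then more than $t/4$ subtrees each receive more than $M/8$ evaluations. Since $M\ge64$, the algorithm itself makes at least $tM/32-t\ge tM/64=\Omega(n/\varepsilon)$ evaluations. ■

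For fixed $k$, the number of evaluations in Theorem 3.3 is thus optimal in both $n$ and $\varepsilon$ over this range.

### 4.2 A reduction from triangle detection

Let $G$ be a simple graph on $N=2^h$ vertices, named by the strings in $\{0,1\}^h$. We construct a binary tree and a graph $\Gamma$ on its leaves. Call an ordering of a subtree **valid** if it is consistent and all its links are edges of $\Gamma$.

**Cubes.** A cube is a complete binary tree whose leaves are named by their root-to-leaf bit strings. Two leaves are adjacent if they differ in one bit.

The ends of a valid ordering of a cube differ in exactly the first bit, and every such pair of ends occurs. This is clear for height one. For greater height, induction shows that traversing the first half changes the second bit. The middle link then changes the first bit, and the other half changes the second bit back.

We call the leaves $0x$ and $1x$ the *input* and *output* with label $x$. A valid ordering thus joins an input to the output with the same label.

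**The core.** Take cubes $K_1,\dots,K_4$ with labels in $\{0,1\}^h$, and let $T_0=(((K_1,K_2),K_3),K_4)$. Join output $x$ of $K_i$ to input $y$ of $K_{i+1}$ whenever $xy$ is an edge of $G$. These edges are **variable**. All other edges of $\Gamma$ are **fixed**.

The *exits* of $T_0$ are the inputs of $K_1$ and the outputs of $K_4$. Give input $x$ of $K_1$ the exit label $(0,x)$, and output $x$ of $K_4$ the exit label $(1,x)$.

**The comparison.** For $j=1,\dots,h$, take cubes $X_j,Y_j$ with labels in $\{0,1\}\times\{0,1\}^h$, and let $T_j=((T_{j-1},X_j),Y_j)$. Join each exit of $T_{j-1}$ with label $(\sigma,x)$ to the input with that label in $X_j$ if $x_j=\sigma$, and in $Y_j$ otherwise. The exits of $T_j$ are the outputs of $X_j$ and $Y_j$.

The tree $T_h$ has $O(N\log N)$ leaves and height $O(\log N)$. The graph $\Gamma$ has $O(N\log^2N)$ fixed edges.

**Lemma 4.2** *$T_h$ has a valid ordering if and only if $G$ has a triangle.*

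**Proof:** We claim that the ends of every valid ordering of $T_j$ are exits labeled $(0,x)$ and $(1,y)$. We also claim that a pair $x,y$ occurs exactly when $G$ has a walk of length three from $x$ to $y$, and $x,y$ agree in their first $j$ bits.

For $j=0$, the variable edges force the four cubes to be traversed in order, and their labels form such a walk.

For $j>0$, no edge joins $X_j$ to $Y_j$, so these cubes must be attached to opposite ends of $T_{j-1}$. The exits $(0,x)$ and $(1,y)$ lead to different cubes exactly when $x_j=y_j$. The cubes preserve the labels, which proves the claims.

For $j=h$ we obtain a closed walk of length three, that is, a triangle. ■

Give the edges of $\Gamma$ distance $1$ and all other pairs distance $2$. A $(1+1/n)$-approximation then decides whether $G$ has a triangle. So replacing $\varepsilon^{-2}$ by $\varepsilon^{-2+\delta}$ in Theorem 3.3, for any $\delta>0$, would give truly subcubic triangle detection. To our knowledge this has been achieved only through fast matrix multiplication (see [14]).

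For $p>1$ we can make the gap constant.

**Theorem 4.3** *Fix $p>1$. Suppose an algorithm finds a $5/4$-approximate ordering in every metric, for binary trees of height $O(\log n)$.*

*(a) It needs $\tilde\Omega(n^{2-2/p})$ distance evaluations for infinitely many $n$.*

*(b) If it runs in $O(n^c)$ time, where $c\ge1$, then triangles in $N$-vertex graphs, given by adjacency matrices, can be detected in $\tilde O(N^{cp/(p-1)})$ time.*

**Proof:** View $\Gamma$ as a network of segments, with length $4$ for fixed edges and length $1$ for variable edges. Let $d$ be the shortest-path distance in this network, truncated at $2$. The **hub** of a vertex consists of that vertex and the nearer halves of its fixed edges. We will replace each leaf of $T_h$ by a tree whose leaves are points of its hub.

*Covering a half-edge.* Let $L$ be a power of two and let $\delta=2/L$. Call an ordering *fine* if it is consistent and all its links have length at most $\delta$.

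For a segment from $a$ to $b$ of length $2^r\delta$, we build a tree $U(a,b)$ with a fine ordering from $a$ to $a$ and another from $b$ to $a$. Repeated points are separate leaves. For $r=0$, take $U(a,b)=((b,a),a)$.

For $r>0$, let $m$ be the midpoint. Let $F$ be a balanced binary tree whose leaves, in order, go from $m$ to $a$ at spacing $\delta$. Set

$$U(a,b)=((U(m,b),F),U(a,m)).$$

The two fine orderings are as follows.

- Traverse $U(a,m)$ from $a$ to $m$, then $U(m,b)$ from $m$ to $m$, then $F$.
- Traverse $U(m,b)$ from $b$ to $m$, then $F$, then $U(a,m)$ from $a$ to $a$.

A half-edge thus receives a tree with $O(L\log L)$ leaves and height $O(\log L)$.

*Covering a hub.* For a vertex $a$, join the trees $U(a,b)$ of its half-edges by a balanced binary tree. The result has fine orderings that end at $a$ and start at $a$ or at any chosen tip $b$.

Replace the leaf $a$ of $T_h$ by two copies of this tree under a common parent. This subtree has a fine ordering between any two points chosen from $a$ and the tips.

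The complete instance has $n=O(N\log^2N\cdot L\log L)$ leaves and height $O(\log n)$. We can choose $L=\tilde O(N^{1/(p-1)})$ so that $n\delta^p\le1/10$. Then $n=\tilde O(N^{p/(p-1)})$.

*The gap.* If $G$ has a triangle, follow a valid ordering of $T_h$ and traverse each hub finely. Pass between hubs at the midpoint of each fixed edge used, and directly along each variable edge used. Exactly three variable edges are used, so the cost is at most $3.1$.

Conversely, hubs with no fixed edge between them are at distance at least $1$. Hubs of nonadjacent vertices are at distance $2$, since a path between them passes through a third vertex. Every consistent ordering has three links of length at least $1$, at the three nodes that join the core cubes.

If its order of hubs is not valid, it also has a link of length $2$, possibly one of these three. Its cost is then at least $2+2^p>4$. Since $(5/4)\cdot3.1<4$, the algorithm returns a valid order of hubs exactly when $G$ has a triangle. Checking validity requires at most three adjacency entries of $G$.

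*The simulation.* The tree does not depend on the edges of $G$, and can be built in $\tilde O(n)$ time. A path of length less than $2$ between leaves stays in their hubs and the edge joining those hubs. So each distance is computed in constant time from at most one adjacency entry. This proves (b).

Triangle detection needs $\Omega(N^2)$ entries, even to distinguish a balanced complete bipartite graph from the same graph with one added edge. This proves (a). ■

For sufficiently small fixed $\varepsilon$, Theorems 4.1 and 4.3 show that the number of evaluations in Theorem 3.4 is optimal up to logarithmic factors, for every $p$. Moreover, when $\omega(1-1/p)>1$, lowering the exponent in Theorem 3.4(c) would detect triangles in time $O(N^{\omega-\delta})$ for some $\delta>0$.

## 5 Summary and future work

For a tree of bounded degree and any metric, a leaf ordering within any fixed factor $1+\varepsilon$ of optimal can be found in linear time. The number of distances read is optimal for small $\varepsilon\ge1/n$. For correlations of complete profiles, the same guarantee needs a nearly linear number of correlations and subquadratic further time. These results concern approximate ordering and do not close the gap for the exact problem.

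Three questions remain.

- For squared metrics we reach the exponent $\omega/2$, which matches the reduction from triangle detection, only on trees of polylogarithmic height. On general trees our exponent is $(3+\omega)/4$.
- The metrics in Theorem 4.3 are not Euclidean, so a nearly linear algorithm for correlations is not excluded.
- We have not optimized the constants. Experiments would be needed to learn how many ports expression data require.

## 6 Appendix

Here we prove parts (b) and (c) of Theorem 3.4. We first recall how to multiply matrices with few distinct entries.

**Lemma 6.1** *Let $A,B$ be $z\times z$ matrices. If one has at most $K$ distinct finite values, $A\otimes B$ can be computed in $O(Kz^{(3+\omega)/2})$ time. If both do, $O(K^2z^\omega)$ time suffices.*

**Proof:** For the second claim, perform one Boolean product for each pair of values.

For the first, assume by transposition that $B$ has few values, and treat each value $\beta$ separately. For every $x,y$ we need the least $A[x,u]$ with $B[u,y]=\beta$. Sort each row of $A$ and divide it into $g$ consecutive groups of size at most $\lceil z/g\rceil$.

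One Boolean product per group index finds, for every $x,y$, the first group containing a suitable $u$. We then scan that group. The time is $O(z^2\log z+gz^\omega+z^3/g)$, and we take $g=\lceil z^{(3-\omega)/2}\rceil$. ■

**Rounding.** Let $R$ be the largest distance from one fixed leaf. We may assume $R>0$. Every ordering has total length at least $R$, and every link has length at most $2R$. Hence

$$R^p/n^{p-1}\le\mathrm{OPT}\le n(2R)^p.$$

Set $\theta=\varepsilon R^p/n^p$ and $\Lambda=2n(2R)^p$. Let $\eta=\varepsilon/H$, where $H$ is chosen below.

To round a number, raise it to the next value $\theta(1+\eta)^j$ with $j$ a nonnegative integer. If the result exceeds $\Lambda$, replace it by $\infty$. For fixed $\varepsilon$ there are $K=O(H\log n)$ finite rounded values.

We run Figure 1 without forming $E_J$, multiplying by its two factors in turn.

For (b), round each $D$ and each completed $W_I$. Every product then has a rounded factor. The price of a move is rounded once in $D$ and at most once for each piece containing the move. By Lemma 2.1, it takes part in at most $H=O(\log n)$ roundings.

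For (c), also round the result of every product, so that both factors always have few values. Suppose $T$ has height $t$. The price of a move passes through the tables of $O(\log n)$ heavy paths. Each path has $O(t)$ pieces, and for fixed $k$ each piece performs $O(1)$ products. So each price takes part in at most $H=O(t\log n)$ roundings.

**Accuracy.** Follow the routing of Lemma 3.1(b) through the tables. Its price is a sum of $O(n)$ entries of the matrices $D$, and $O(n)$ roundings are applied to its terms and partial sums. Apart from the cutoff at $\Lambda$, a rounding changes $s$ to at most $(1+\eta)s+\theta$. The value obtained for this routing is therefore at most

$$(1+\eta)^H\big(\gamma(1+120\varepsilon)\mathrm{OPT}+O(n\theta)\big)=(1+O(\varepsilon))\mathrm{OPT}.$$

For small enough $\varepsilon$ this is below $\Lambda$, so the cutoff does not affect this routing.

All roundings are upward. Tracing back the smallest root entry therefore gives a routed ordering whose true price is at most the displayed bound. Each product entry met during the traceback is resolved by scanning one row and one column. Lemma 3.1(a) and a rescaling of $\varepsilon$ give the approximation guarantee.

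**Time.** In both cases $K$ is polylogarithmic. By Lemmas 3.2 and 6.1, a piece of rank $i$ takes $\tilde O(b_i^\tau)$ time, with $\tau=(3+\omega)/2$ in (b) and $\tau=\omega$ in (c). Lemma 2.3 completes the proof. ■
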